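\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\newcommand{\Gc}{\mathrm{G}_0}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\com}{com}

\begin{document}

\title{Optimal compactification of Cartan motion groups for synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\"Ozye\c{s}il, Sharon and Singer reduce synchronization over a Cartan motion group to a compact problem, using a contraction that shrinks translations by a factor $\lambda$ and is a homomorphism up to an error $\Oh(\lambda^{-2})$. We determine, up to constants, the smallest error of any such compactification. Among continuous maps into $\Un(N)$ it is $\lambda^{-2}N^{-1/\kappa}$ in operator norm, where $\kappa$ is an explicit integer attached to the group. For the rigid motions of $\R^d$ we find $\kappa=d-1$, except that $\kappa=d-2$ when $d=3,5$. In particular, the error can be made arbitrarily small at a fixed $\lambda$. We also construct maps that are homomorphisms to any prescribed order in $1/\lambda$ on $d+1$ columns which determine the rigid motion. Finally, we find the sharp threshold for a spectral gap in compactified noisy measurements.
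\end{abstract}

\section{Introduction}

In synchronization over a group one observes some of the ratios $g_ig_j^{-1}$ of unknown elements $g_1,\dots,g_n$, usually with errors, and tries to find the elements up to a common right factor. When the group is compact, a faithful unitary representation turns the observations into a Hermitian block matrix whose leading eigenvectors carry the solution. For the group $\SE(d)$ of rigid motions, $d\ge2$, this route is closed, since every finite dimensional unitary representation is trivial on translations. The same holds for the other Cartan motion groups $K\ltimes V$.

\"Ozye\c{s}il, Sharon and Singer~\cite{OSS} got around this obstacle with the contraction $\Psi_\lambda(k,v)=\exp(v/\lambda)k$, which takes values in a compact group. The result at the base of their method \cite[Proposition~3.1]{OSS} is that $\Psi_\lambda$ is an \emph{approximated homomorphism}. That is, it respects inverses and, for large $\lambda$,
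\begin{equation}\label{eq:old}
\|\Psi_\lambda(g_1g_2)-\Psi_\lambda(g_1)\Psi_\lambda(g_2)\|_F=\Oh(\lambda^{-2}).
\end{equation}
This estimate involves a tradeoff. An error $\varepsilon$ requires $\lambda$ of order $\varepsilon^{-1/2}$, and the way back from the compact group then magnifies errors by the factor $\lambda$.

We remove this tradeoff by enlarging the compact group, and we find how large it has to be. Our main result, Theorem~\ref{thm:main}, gives maps into $\Un(N)$ with error $\Oh(\lambda^{-2}N^{-1/\kappa})$, whose inverses have Lipschitz constant $\Oh(\lambda)$ uniformly in $N$. It also shows that no continuous map does better, for any $\lambda$ and $N$. This lower bound is the main work of the paper. The theorem holds for all Cartan motion groups, and for motion groups that do not come from a Cartan decomposition. The exponent $\kappa$ is given by a finite minimization over sets of simple roots of $K$. For $\SE(d)$ the optimal rate is reached by composing the contraction with suitable representations, while for matrix motion groups a different construction is needed.

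In a fixed dimension, the theorem says that the order $\lambda^{-2}$ in \eqref{eq:old} cannot be raised. A rigid motion, however, can be read from a few columns of its image, and on those columns we reach every order.

We then return to synchronization. The noise analysis of \cite[Proposition~4.6]{OSS} gives a sufficient condition for a spectral gap over $\SE(d)$, for an idealized matrix in which the error \eqref{eq:old} is neglected. We obtain the sharp threshold for the matrix that is actually computed from the data, over any motion group, and $\lambda$ may stay fixed.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:comp} defines $\kappa$ and presents the main theorem, the Euclidean case and the higher order variant. Section~\ref{sec:sync} treats clean and noisy measurements. The longer proofs are in Appendix~\ref{app}.

\section{Synchronization and approximate representations -- background}\label{sec:background}

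\subsection{Synchronization: a short survey}

The spectral method for compact groups goes back to Singer~\cite{Singer}. Romanov and Gavish~\cite{RG} established its phase transition under outliers and additive noise, for a fixed representation. Over $\SE(d)$ there are now certifiable semidefinite relaxations~\cite{SESync}, spectral methods based on dual quaternions~\cite{HBS,ZZS}, and linear initializations that apply to general matrix groups~\cite{FAST}. These methods do not pass through a compact group. Compactification itself was taken up by Bendory, Hadi and Sharon~\cite{BHS}, who carried it over to the action of $\SE(2)$ on images. They too work with the bound \eqref{eq:old}. We know of no earlier improvement of this bound in that literature, and of no lower bound for general compactifications.

\subsection{An overview of approximate representations}

Dooley and Rice~\cite{DR83,DR85} obtained the infinite dimensional representations of a Cartan motion group as limits of representations of the compact group with growing highest weights. In physics, almost commuting Hermitian matrices that transform as a vector are known as fuzzy spheres~\cite{Madore,CLT,Ramgoolam,FP,Pisacane}. The matrices that we use for $\SE(d)$ in Subsections~\ref{sub:euclid} and~\ref{sub:high} come from these two sources and are not new. Our general construction is a form of Berezin--Toeplitz quantization~\cite{BMS}, combined with the familiar device of tapering a weighted shift. Our contribution is the exponent $\kappa$, together with the proof that it is attained and cannot be beaten.

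Dimension bounds for approximate representations of discrete groups are studied in~\cite{MR,SV}. Ioos, Kazhdan and Polterovich~\cite{IKP} use ladder operators to analyze almost representations of $\mathfrak{su}(2)$. Our lower bound also uses a ladder, which runs through different irreducible representations. It starts from the following stability theorem.

\begin{theorem}[Grove, Karcher and Ruh {\cite[Theorem~4.3]{GKR}}; see also Kazhdan~\cite{Kazhdan}]\label{thm:GKR}
There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $K$ is a compact Lie group and $\psi\colon K\to\Un(N)$ is continuous, with $\|\psi(kk')-\psi(k)\psi(k')\|\le\varepsilon\le\varepsilon_0$ in operator norm for all $k,k'$, then some continuous representation $\rho\colon K\to\Un(N)$ satisfies $\|\rho(k)-\psi(k)\|\le C_0\varepsilon$ for all $k$.
\end{theorem}

\section{Compactification of motion groups}\label{sec:comp}

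\subsection{Motion groups and their exponent}

Let $K$ be a compact Lie group, realized as a group of orthogonal matrices. Let it act orthogonally on a Euclidean space $V\ne0$, and assume that its identity component $K^0$ fixes no nonzero vector. We call $\Gc=K\ltimes V$, with the product $(k_1,v_1)(k_2,v_2)=(k_1k_2,v_1+k_1v_2)$, a \emph{motion group}. The Cartan motion group of a semisimple algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$ is of this kind, because an element of $\mathfrak p$ that commutes with $\mathfrak k$ is central in $\mathfrak g$.

We write $g_i=(k_i,v_i)$ and $\B=\{(k,v):|v|\le1\}$. The norm $\|\cdot\|$ of a matrix is the operator norm. The letters $c,C$ denote positive constants that depend only on $\Gc$ and may change from line to line.

Fix a maximal torus of $K^0$ and a system $\Delta$ of simple roots. For $S\subset\Delta$, let $L_S$ be the connected subgroup that contains the torus and has simple roots $S$, and put
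\[
f(S)=\tfrac12\dim (K^0/L_S)=\#\{\text{positive roots outside the span of }S\}.
\]
Suppose that $V$ is irreducible under $K^0$. Call $(S,\nu)$ \emph{admissible} if the complexification $V_\C$ contains an $L_S$-invariant line of weight $\nu$. The \emph{exponent} of $\Gc$ is
\begin{equation}\label{eq:kappa}
\kappa=\min\bigl\{f(S)+\mathbf 1_{\nu\ne0}\ :\ (S,\nu)\text{ admissible}\bigr\}.
\end{equation}
Every weight of $V_\C$ is admissible with $S=\emptyset$, and $(\Delta,0)$ is not admissible. Hence $\kappa$ is a positive integer. For a general $V$, let $\kappa$ be the largest exponent of its $K^0$-irreducible summands.

\begin{example}[Euclidean group]\label{ex:SE}
For $\SE(d)$, $d\ge2$, the weight spaces of $\C^d$ are lines. A line of nonzero weight has stabilizer $\SO(2)\times\SO(d-2)$, so the least value of $f(S)$ with $\nu\ne0$ is $d-2$. The zero weight occurs only when $d=2r+1$, and its line is invariant exactly when $S$ omits the short simple root. The largest such $L_S$ is $\Un(r)$, for which
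\[
f(S)=(d^2-1)/8=d-2+(d-3)(d-5)/8.
\]
Therefore $\kappa=d-2$ for $d\in\{3,5\}$, and $\kappa=d-1$ otherwise.
\end{example}

\begin{example}[Matrix motion group]\label{ex:MMG}
Let $K=\mathrm O(d)\times\mathrm O(\ell)$ act on $\R^d\otimes\R^\ell$, with $d,\ell\ge3$. An invariant line is a tensor product of two lines from Example~\ref{ex:SE}, and the values of $f$ add. Therefore $\kappa=d+\ell-4$ if $d,\ell\in\{3,5\}$, and $\kappa=d+\ell-3$ otherwise.
\end{example}

\subsection{Optimal compactification maps}

A \emph{linear model} consists of a unitary representation $\rho$ of $K$ on a finite dimensional space $H$, and a linear map $X$ from $V$ to the Hermitian operators on $H$, such that $\rho(k)X(v)\rho(k)^{-1}=X(kv)$. Put
\[
\|X\|=\max_{|v|=1}\|X(v)\|,\qquad \com(X)=\max_{|v|=|v'|=1}\|[X(v),X(v')]\|.
\]
Each model gives a family of maps
\begin{equation}\label{eq:Psi}
\Psi(k,v)=e^{iX(v)/\lambda}\rho(k),\qquad\lambda\ge1.
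\end{equation}

\begin{lemma}\label{lem:exp}
The map \eqref{eq:Psi} satisfies $\Psi(g^{-1})=\Psi(g)^{-1}$ and
\[
\|\Psi(g_1g_2)-\Psi(g_1)\Psi(g_2)\|\le\frac{\com(X)}{2\lambda^2}\,|v_1||v_2|,\qquad g_1,g_2\in\Gc.
\]
\end{lemma}
\begin{proof}
The first claim follows from $(k,v)^{-1}=(k^{-1},-k^{-1}v)$ and equivariance. With $A=X(v_1)/\lambda$ and $B=X(k_1v_2)/\lambda$, the norm in the second claim equals $\|e^{i(A+B)}-e^{iA}e^{iB}\|$. The derivative of $e^{-it(A+B)}e^{itA}e^{itB}$ has norm $\|[e^{itA},B]\|\le t\|[A,B]\|$. Integrate over $0\le t\le1$.
\end{proof}

The next two propositions determine the least dimension of a model with small commutators. In both, $K$ is connected and $V$ is irreducible.

\begin{prop}\label{prop:upper}
For every large integer $m$ there is a linear model with $cm^\kappa\le\dim H\le Cm^\kappa$ and
\[
\|X\|\le1,\qquad\com(X)\le C/m,\qquad\tr X(v)^2\ge c|v|^2\dim H.
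\]
\end{prop}

\begin{prop}\label{prop:lower}
Let $\varepsilon>0$. Every linear model with $\|X\|=1$ and $\com(X)\le\varepsilon$ has $\dim H\ge c\,\varepsilon^{-\kappa}$.
\end{prop}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. To pass from models to arbitrary maps, define the \emph{defect} of $\Psi\colon\Gc\to\Un(N)$ as
\[
\sup_{g_1,g_2\in\B}\|\Psi(g_1g_2)-\Psi(g_1)\Psi(g_2)\|.
\]

\begin{prop}\label{prop:linear}
Let $\lambda\ge1$ and let $\Psi\colon\Gc\to\Un(N)$ be continuous, with
\begin{equation}\label{eq:resolve}
\|\Psi(1,v)-\Psi(1,0)\|\ge1/\lambda\qquad\text{whenever }|v|=1.
\end{equation}
There are $c,C>0$, depending only on $\Gc$, such that if the defect of $\Psi$ is at most $\varepsilon\le c\lambda^{-2}$, then $\C^N$ carries a linear model with $\|X\|=1$ and $\com(X)\le C\lambda^2\varepsilon$.
\end{prop}

The proof is in Appendix~\ref{app:linear}. We can now state the main result.

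\begin{theorem}\label{thm:main}
Let $\Gc$ be a motion group with exponent $\kappa$. There are $c,C,N_0>0$, depending only on $\Gc$, such that the following holds for every $\lambda\ge1$.
\begin{enumerate}
\item[(a)] For every $N\ge N_0$ there is a map $\Psi\colon\Gc\to\Un(N)$ of the form \eqref{eq:Psi} such that
\begin{equation}\label{eq:new}
\|\Psi(g_1g_2)-\Psi(g_1)\Psi(g_2)\|\le C\,\frac{|v_1||v_2|}{\lambda^2N^{1/\kappa}}\qquad\text{for all }g_1,g_2\in\Gc,
\end{equation}
and
\begin{equation}\label{eq:inverse}
N^{-1/2}\|\Psi(g_1)-\Psi(g_2)\|_F\ge c\Bigl(\|k_1-k_2\|+\frac{|v_1-v_2|}{\lambda}\Bigr)\qquad\text{whenever }|v_1|,|v_2|\le\lambda.
\end{equation}
\item[(b)] For every $N\ge1$, every continuous map $\Psi\colon\Gc\to\Un(N)$ that satisfies \eqref{eq:resolve} has defect at least $c\,\lambda^{-2}N^{-1/\kappa}$.
\end{enumerate}
\end{theorem}

Since $N^{-1/2}\|\cdot\|_F\le\|\cdot\|$, both \eqref{eq:new} and \eqref{eq:inverse} hold in the operator norm and in the normalized Frobenius norm. In particular, \eqref{eq:inverse} implies \eqref{eq:resolve} with $\lambda/c$ in place of $\lambda$, so the two parts match. As $\Un(N)\subset\SO(2N)\subset\Un(2N)$, the rate is the same for maps into rotation groups.

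\begin{proof}
(a) Split $V$ into $K^0$-irreducible summands, and let $N'$ be large. By Proposition~\ref{prop:upper}, each summand has a model for $K^0$ of dimension between $cN'$ and $N'$, with commutators at most $C(N')^{-1/\kappa}$. Take the direct sum of these models. If $K$ is disconnected, pass to the induced representation on the functions $\eta\colon K\to H$ with $\eta(kh)=\rho(h)^{-1}\eta(k)$ for $h\in K^0$, and let $v$ act by $\eta(k)\mapsto X(k^{-1}v)\eta(k)$. Choosing $N'$ to be a small fixed multiple of $N$, we get a model for $\Gc$ with
\[
\dim H\le N/3,\qquad\|X\|\le1,\qquad\com(X)\le CN^{-1/\kappa},\qquad\tr X(v)^2\ge cN|v|^2.
\]
Define the $N\times N$ matrix
\begin{equation}\label{eq:sum}
\Psi(k,v)=e^{iX(v)/\lambda}\rho(k)\ \oplus\ \rho(k)\ \oplus\ k\oplus\dots\oplus k\ \oplus\ I,
\end{equation}
with as many copies of $k$ as fit. It has the form \eqref{eq:Psi}, with $X$ extended by zero, so Lemma~\ref{lem:exp} gives \eqref{eq:new}.

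There are at least $cN$ copies of $k$, which accounts for the first term in \eqref{eq:inverse}. For Hermitian $A,B$ of norm at most one, expansion in their eigenbases gives $\|e^{iA}-e^{iB}\|_F\ge\sin(1)\|A-B\|_F$. The first two blocks of \eqref{eq:sum} then yield the second term:
\[
2\|\Psi(g_1)-\Psi(g_2)\|_F\ge\|e^{iX(v_1)/\lambda}-e^{iX(v_2)/\lambda}\|_F\ge c\sqrt N\,|v_1-v_2|/\lambda.
\]

(b) Restrict $\Psi$ to $K^0\ltimes V'$, where $V'$ is an irreducible summand with exponent $\kappa$. Let $\varepsilon>0$ be any upper bound for the defect. If $\varepsilon>c\lambda^{-2}$, the required inequality holds. Otherwise, Propositions~\ref{prop:linear} and~\ref{prop:lower} give $N\ge c(\lambda^2\varepsilon)^{-\kappa}$.
\end{proof}

\subsection{The Euclidean group case}\label{sub:euclid}

For $\SE(d)$ there are optimal maps with explicit constants. Write $\hat v=\left[\begin{smallmatrix}0&v\\-v^T&0\end{smallmatrix}\right]$. Let $\pi_m$ be the irreducible representation of $\SO(d+1)$ with highest weight $(m,0,\dots,0)$ if $d\ne3,5$, and with highest weight $(m,\dots,m)$ if $d=3,5$. Its dimension is
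\[
\tbinom{m+d}{d}-\tbinom{m+d-2}{d}\quad(d\ne3,5),\qquad 2m+1\quad(d=3),\qquad\tbinom{2m+3}{3}\quad(d=5),
\]
which has order $m^\kappa$ in each case. The two exceptions are the fuzzy two-sphere~\cite{Madore} and the fuzzy four-sphere~\cite{CLT}.

Take $\rho=\pi_m|_{\SO(d)}$ and $X(v)=-i\,d\pi_m(\hat v)/m$. Then \eqref{eq:Psi} is $\pi_m\circ\Psi_{m\lambda}$. The matrices $\hat v$ and $[\hat v,\hat v']$ generate planar rotations, of speed $|v|$ and of speed at most $|v||v'|$. A planar generator of unit speed has norm $m$ in $\pi_m$. Hence $\|X\|=1$ and $\com(X)\le1/m$, and the error in Lemma~\ref{lem:exp} is at most
\[
\frac{|v_1||v_2|}{2m\lambda^2}.
\]
All planar generators of unit speed are conjugate, and the Casimir eigenvalue is at least $m^2$. So $\tr X(v)^2\ge|v|^2\dim\pi_m/\binom{d+1}2$, and these models can be used in \eqref{eq:sum}. For $\SE(3)$, a defect $\varepsilon$ at a fixed $\lambda$ is thus achieved by matrices of order $1/\varepsilon$, and smaller matrices do not suffice.

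The same recipe is not optimal for the matrix motion groups with $d+\ell\ge7$. By Weyl's dimension formula, the longest weight $\mu$ of an $N$-dimensional representation $\pi$ of $\SO(d+\ell)$ has $|\mu|\le CN^{1/(d+\ell-2)}$. As the Lie algebra is simple, $\|d\pi(\xi)\|$ is comparable to $|\mu||\xi|$. The resulting model therefore has $\com(X)/\|X\|^2\ge cN^{-1/(d+\ell-2)}$, whereas $\kappa\le d+\ell-3$ by Example~\ref{ex:MMG}.

\subsection{A higher order variant}\label{sub:high}

Let $\mathcal P_p\subset L^2(S^{d-1})$ be the space of polynomials of degree at most $p\ge1$, where the sphere has unit mass. Its dimension is $\Oh(p^{d-1})$, and $\dim\mathcal P_1=d+1$. Let $\rho$ be the action of $\SO(d)$ on $\mathcal P_p$. Let $X(v)$ be multiplication by $\ip vx$ followed by orthogonal projection onto $\mathcal P_p$, and denote the map \eqref{eq:Psi} by $\Psi^{(p)}$. For $p=1$ it is unitarily equivalent to the contraction $\Psi_{\lambda\sqrt d}$, so the next result contains \eqref{eq:old} for $\SE(d)$.

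\begin{prop}\label{prop:high}
For all $g_1,g_2\in\SE(d)$,
\[
\Bigl\|\bigl(\Psi^{(p)}(g_1g_2)-\Psi^{(p)}(g_1)\Psi^{(p)}(g_2)\bigr)\big|_{\mathcal P_1}\Bigr\|\le\frac2{(p+1)!}\Bigl(\frac{|v_1|+|v_2|}\lambda\Bigr)^{p+1}.
\]
If $\lambda\ge4\sqrt d$ and $g_1,g_2\in\B$, then, with $c$ independent of $p$,
\[
\bigl\|\bigl(\Psi^{(p)}(g_1)-\Psi^{(p)}(g_2)\bigr)|_{\mathcal P_1}\bigr\|\ge c\bigl(\|k_1-k_2\|+|v_1-v_2|/\lambda\bigr).
\]
\end{prop}
\begin{proof}
Put $A=X(v_1)/\lambda$ and $B=X(k_1v_2)/\lambda$. When a word of length at most $p$ in $A,B$ is applied to $u\in\mathcal P_1$, only the last projection has an effect. So the result does not depend on the order of the letters, and $(e^{it(A+B)}-e^{itA}e^{itB})u$ vanishes at $t=0$ together with its first $p$ derivatives. The next derivative has norm at most $2(\|A\|+\|B\|)^{p+1}\|u\|$ for all real $t$. Since $\rho$ preserves $\mathcal P_1$, Taylor's formula gives the first claim.

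Let $\tau$ be the norm in the second claim. The constant function $1$ is fixed by $\rho$, and $\|X(v)1\|=|v|/\sqrt d$. Separating the linear term of the exponential series gives
\[
\tau\ge\frac{|v_1-v_2|}\lambda\Bigl(\frac1{\sqrt d}-(e^{1/\lambda}-1)\Bigr)\ge\frac{|v_1-v_2|}{2\lambda\sqrt d}.
\]
Finally, $\|k_1-k_2\|=\|(\rho(k_1)-\rho(k_2))|_{\mathcal P_1}\|\le\tau+|v_1-v_2|/\lambda$.
\end{proof}

\section{Application to synchronization}\label{sec:sync}

As in~\cite{OSS}, we map the measurements by $\Psi$, solve the compact problem, and map back. The \emph{spectral method} forms the matrix with blocks $w_{ij}\Psi(g_{ij})/\sum_l w_{il}$, where $w_{ij}=w_{ji}\ge0$ are the edge weights. It returns the $nN\times N$ matrix $\Phi$ of its $N$ top eigenvectors, with square blocks $\Phi_1,\dots,\Phi_n$.

\subsection{Clean measurements}

By \cite[Corollary~4.4]{OSS}, the contraction distorts clean data by $\Oh(\lambda^{-2})$. Theorem~\ref{thm:main} gives the optimal form of this statement.

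\begin{corollary}
For $g_i\in\B$ and $g_{ij}=g_ig_j^{-1}$, the maps of Theorem~\ref{thm:main}(a) satisfy
\[
\|\Psi(g_{ij})-\Psi(g_i)\Psi(g_j)^*\|\le C\lambda^{-2}N^{-1/\kappa}.
\]
Conversely, for every map in Theorem~\ref{thm:main}(b) there are clean measurements on a triangle, with translations of length at most $2$, such that $\max_{i<j}\|\Psi(g_{ij})-Q_iQ_j^*\|\ge c\lambda^{-2}N^{-1/\kappa}$ for all unitary $Q_1,Q_2,Q_3$.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:new}. For the second, let $g_{12},g_{23}\in\B$ attain the defect, and put $g_{13}=g_{12}g_{23}$. The defect is then at most three times the stated maximum.
\end{proof}

The variant of Subsection~\ref{sub:high} lowers the bias of the spectral method to any order.

\begin{corollary}
Fix $p$, a connected weighted graph, and clean measurements over $\SE(d)$. As $\lambda\to\infty$, the spectral method for $\Psi^{(p)}$ satisfies
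\[
\Phi_i\Phi_1^{-1}u=\Psi^{(p)}(g_ig_1^{-1})u+\Oh(\lambda^{-p-1}),\qquad u\in\mathcal P_1.
\]
\end{corollary}
\begin{proof}
We may take $g_1$ to be the identity. The data matrix is self-adjoint for the inner product weighted by the degrees. It converges to the matrix of the consistent data $\rho(k_i)\rho(k_j)^*$, whose top eigenvalue is $1$, with multiplicity $N$ and eigenvector blocks $\rho(k_i)$. So for large $\lambda$ the other eigenvalues stay away from $1$, and $\Phi_i\Phi_1^{-1}$, which does not depend on the choice of basis, is defined and bounded.

By Proposition~\ref{prop:high}, the data matrix fixes $x=(\Psi^{(p)}(g_i)u)_i$ up to $\Oh(\lambda^{-p-1})$. Hence $x=\Phi y+\Oh(\lambda^{-p-1})$ for some $y$. The first block reads $u=\Phi_1y+\Oh(\lambda^{-p-1})$, and we multiply it by $\Phi_i\Phi_1^{-1}$.
\end{proof}

\subsection{Noisy measurements}

We use the noise model of~\cite{OSS}. The graph is complete, $g_i\in\B$, and
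\[
g_{ij}=g_ih_{ij}g_j^{-1},\qquad g_{ji}=g_{ij}^{-1}\qquad(i<j),
\]
where the $h_{ij}=(\upsilon_{ij},a_{ij})\in\Gc$ are independent and identically distributed. Let $\Psi$ be a map \eqref{eq:Psi} of dimension $N$, and put $\varepsilon=\com(X)/\lambda^2$. Both $\Psi$ and the noise law may depend on $n$.

Let $M$ be the matrix with blocks $\Psi(g_{ij})$ and zero diagonal, let $Z$ be the $nN\times N$ isometry with blocks $\Psi(g_i)/\sqrt n$, and let $A=\E\,\Psi(h_{12})$. We assume that
\begin{equation}\label{eq:assume}
A=A^*,\qquad\log N=o(n),\qquad n\varepsilon^2\,\E(1+|a_{12}|)^2\to0.
\end{equation}
The first condition holds, for example, when $h_{12}$ and $h_{12}^{-1}$ have the same law. If $\E|a_{12}|^2$ grows at most polynomially, Theorem~\ref{thm:main} provides the other two at any fixed $\lambda$, with $N$ polynomial in $n$. Put $b(\theta)=2$ for $\theta\le1$, and $b(\theta)=\theta+1/\theta$ for $\theta>1$.

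\begin{prop}\label{prop:noise}
Under \eqref{eq:assume}, the following statements hold in probability as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\|M-nZAZ^*\|\le(2+2\|A\|+o(1))\sqrt n$.
\item[(b)] If $\sqrt n\|A\|\to\theta<\infty$, then $\|M\|/\sqrt n\to b(\theta)$.
\item[(c)] In the setting of (b), let $u$ be a unit eigenvector of $A$ with eigenvalue $(t+o(1))/\sqrt n$. Then the spectral measure of $M/\sqrt n$ at the vector $Zu$ converges weakly to
\[
\sigma_t=\frac{\sqrt{4-z^2}}{2\pi(1-tz+t^2)}\,\mathbf 1_{|z|<2}\,dz+\mathbf 1_{|t|>1}\,(1-t^{-2})\,\delta_{t+1/t}.
\]
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:noise}. When $\theta>1$, the extreme eigenvalue separates from the noise, and by (a) this includes $\theta=\infty$. When $\theta\le1$, the spectrum of $M/\sqrt n$ fills $[-2,2]$ and nothing lies outside in the limit. The threshold is therefore $\|A\|=1/\sqrt n$. The sufficient condition in \cite[Proposition~4.6]{OSS} asks that the \emph{smallest} eigenvalue of $A$ exceed $1/\sqrt n$. The limits above are the usual ones for spiked Wigner matrices, as in~\cite{PRS,RG}; here the blocks grow with $n$ and come from a non-compact group.

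The leading eigenvector alone need not determine the $g_i$. When all eigenvalues of $A$ are large enough, \eqref{eq:inverse} lets us return to $\Gc$. Write $\operatorname{dist}(g_1,g_2)=\|k_1-k_2\|+|v_1-v_2|$.

\begin{corollary}\label{cor:mse}
Assume \eqref{eq:inverse} and \eqref{eq:assume}, with $\lambda\ge2$ and $A\succeq\beta I$, where $\beta\ge10/\sqrt n$. Let $\Phi$ consist of $N$ orthonormal top eigenvectors of $M$, and let $Q_i$ be a unitary polar factor of $\Phi_i$. Let $\hat g_{ij}$ minimize $\|\Psi(k,v)-Q_iQ_j^*\|_F$ over $k\in K$ and $|v|\le2$. Then, with probability tending to one,
\[
\frac1{n^2}\sum_{i,j}\operatorname{dist}(\hat g_{ij},g_ig_j^{-1})^2\le\frac{C\lambda^2}{\beta^2n}.
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:noise}(a), $\|M-nZAZ^*\|<5\sqrt n\le n\beta/2$ with probability tending to one. The Davis--Kahan theorem gives a unitary $Q$ with $\|\Phi-ZQ\|\le C/(\beta\sqrt n)$. Passing from $\sqrt n\,\Phi_i$ to its polar factor at most doubles the Frobenius distance to a unitary matrix. So the numbers $\delta_i=N^{-1/2}\|Q_i-\Psi(g_i)Q\|_F$ have mean square at most $C/(\beta^2n)$. By Lemma~\ref{lem:exp},
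\[
N^{-1/2}\|Q_iQ_j^*-\Psi(g_ig_j^{-1})\|_F\le\delta_i+\delta_j+\varepsilon.
\]
Now \eqref{eq:inverse} gives $\operatorname{dist}(\hat g_{ij},g_ig_j^{-1})\le C\lambda(\delta_i+\delta_j+\varepsilon)$, and $\varepsilon^2=o(1/n)$.
\end{proof}

For a typical index $j$, the elements $\hat g_{1j},\dots,\hat g_{nj}$ thus solve the original problem with this mean squared error.

\begin{example}[Rotational outliers]
Over $\SE(3)$, use \eqref{eq:sum} with the model of Subsection~\ref{sub:euclid}, with $m$ copies of $k$ and no identity block. Let $a_{ij}$ be symmetric with $\E|a_{ij}|^2\le\lambda^2$. Independently, let $\upsilon_{ij}$ be the identity with probability $q$, and uniform otherwise. No nonzero vector is fixed by $\SO(3)$, so $A=q\,\E\cos(X(a_{12})/\lambda)\succeq(q/2)I$. For a fixed $\lambda\ge2$, $\sqrt n\ll m\le n$ and $q\ge20/\sqrt n$, the mean squared error is $\Oh(1/(q^2n))$.
\end{example}

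\section{Conclusion}

The best compactification of a motion group into $\Un(N)$ at scale $\lambda$ has defect of order $\lambda^{-2}N^{-1/\kappa}$. The distortion caused by compactification can therefore be made arbitrarily small without shrinking the translations further, at a polynomial cost in dimension.

Our lower bound is in the operator norm, and we do not know whether it holds in the normalized Frobenius norm. The optimal maps involve high frequencies on $K$, so under diffuse rotational noise the smallest eigenvalue of $A$ may be too small for Corollary~\ref{cor:mse}. We have run no experiments, and we do not claim better statistical rates than those of solvers designed for $\SE(d)$.

\begin{thebibliography}{99}\small
\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BHS} T.~Bendory, I.~Hadi and N.~Sharon. Compactification of the rigid motions group in image processing. arXiv:2106.13505.
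\bibitem{BMS} M.~Bordemann, E.~Meinrenken and M.~Schlichenmaier. Toeplitz quantization of K\"ahler manifolds and $gl(N)$, $N\to\infty$ limits. \emph{Comm. Math. Phys.} 165, 1994.
\bibitem{CLT} J.~Castelino, S.~Lee and W.~Taylor. Longitudinal 5-branes as 4-spheres in matrix theory. \emph{Nuclear Phys. B} 526, 1998.
\bibitem{DR83} A.~H. Dooley and J.~W. Rice. Contractions of rotation groups and their representations. \emph{Math. Proc. Cambridge Philos. Soc.} 94, 1983.
\bibitem{DR85} A.~H. Dooley and J.~W. Rice. On contractions of semisimple Lie groups. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{FP} G.~Fiore and F.~Pisacane. Energy cutoff, effective theories, noncommutativity, fuzzyness: the case of $O(D)$-covariant fuzzy spheres. arXiv:2008.09475.
\bibitem{GKR} K.~Grove, H.~Karcher and E.~A. Ruh. Jacobi fields and Finsler metrics on compact Lie groups with an application to differentiable pinching problems. \emph{Math. Ann.} 211:7--21, 1974.
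\bibitem{HBS} I.~Hadi, T.~Bendory and N.~Sharon. $SE(3)$ synchronization by eigenvectors of dual quaternion matrices. \emph{Inf. Inference} 13, 2024.
\bibitem{FAST} S.~Holmes, Y.~Luo, F.~Taxpulat, D.~M. Rosen and F.~Dellaert. FAST-Sync: fast group synchronization for any matrix Lie group. arXiv:2609.38594.
\bibitem{IKP} L.~Ioos, D.~Kazhdan and L.~Polterovich. Almost representations of algebras and quantization. arXiv:2005.11693.
\bibitem{Kazhdan} D.~Kazhdan. On $\varepsilon$-representations. \emph{Israel J. Math.} 43:315--323, 1982.
\bibitem{Knapp} A.~W. Knapp. \emph{Lie Groups Beyond an Introduction}, second edition. Birkh\"auser, 2002.
\bibitem{Kostant} B.~Kostant. Lie algebra cohomology and the generalized Borel--Weil theorem. \emph{Ann. of Math.} 74, 1961.
\bibitem{Madore} J.~Madore. The fuzzy sphere. \emph{Classical Quantum Gravity} 9, 1992.
\bibitem{MR} C.~Moore and A.~Russell. Approximate representations and approximate homomorphisms. arXiv:1009.6230.
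\bibitem{OSS} O.~\"Ozye\c{s}il, N.~Sharon and A.~Singer. Synchronization over Cartan motion groups via contraction. arXiv:1612.00059.
\bibitem{Pisacane} F.~Pisacane. $O(D)$-equivariant fuzzy hyperspheres. arXiv:2002.01901.
\bibitem{PRS} A.~Pizzo, D.~Renfrew and A.~Soshnikov. On finite rank deformations of Wigner matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013. arXiv:1103.3731.
\bibitem{Ramgoolam} S.~Ramgoolam. On spherical harmonics for fuzzy spheres in diverse dimensions. arXiv:hep-th/0105006.
\bibitem{RG} E.~Romanov and M.~Gavish. The noise-sensitivity phase transition in spectral group synchronization over compact groups. arXiv:1803.03287.
\bibitem{SESync} D.~M. Rosen, L.~Carlone, A.~S. Bandeira and J.~J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. \emph{Int. J. Robotics Res.} 38, 2019.
\bibitem{Singer} A.~Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30:20--36, 2011.
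\bibitem{Sodin} S.~Sodin. Random matrices, nonbacktracking walks, and orthogonal polynomials. \emph{J. Math. Phys.} 48, 2007.
\bibitem{Talagrand} M.~Talagrand. A new look at independence. \emph{Ann. Probab.} 24, 1996.
\bibitem{ZZS} J.~Zhao, L.~Zhu and A.~M.-C. So. Dual quaternion $SE(3)$ synchronization with recovery guarantees. arXiv:2602.00324.
\end{thebibliography}

\appendix

\section{Complementary proofs}\label{app}

\subsection{A lemma on highest weight vectors}

In this subsection and the next two, $K$ is connected and $V$ is irreducible. Fix an invariant inner product on the Lie algebra of $K$. Let $E_\alpha$ be unit root vectors, and let $\delta$ be half the sum of the positive roots. Given $S\subset\Delta$, write $L=L_S$, and let $\mathfrak u$ be the span of the $E_\alpha$ with $\alpha$ positive and outside the span of $S$. A vector has \emph{$K$-type} (or \emph{$L$-type}) $\mu$ if it lies in the isotypic component of highest weight $\mu$. We use three standard facts~\cite{Knapp}.
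\begin{enumerate}
\item[(F1)] In the irreducible representation of $K$ with highest weight $\mu$, the vectors annihilated by $\mathfrak u$ form the irreducible representation of $L$ with highest weight $\mu$.
\item[(F2)] For either group, the types in the tensor product of type $\mu$ with a representation $V'$ have the form $\mu+\nu'$, where $\nu'$ is a weight of $V'$.
\item[(F3)] The irreducible representation of $K$ with highest weight $\mu$ has dimension $\prod_{\alpha>0}\ip{\mu+\delta}\alpha/\ip\delta\alpha$. This is at least $cD^{f(S)}$ if $\ip\mu\alpha\ge D$ for all $\alpha\in\Delta\setminus S$.
\end{enumerate}

The lemma says that when the highest weights are large outside $S$, an equivariant family of operators almost preserves the vectors annihilated by $\mathfrak u$. The Casimir computation in its proof is the degree zero case of Kostant's~\cite{Kostant}.

\begin{lemma}\label{lem:leak}
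Let $H$ be an algebraic orthogonal sum of finite dimensional unitary representations of $K$. Let $X\colon V_\C\to\operatorname{End}(H)$ be linear and equivariant, with $\|X(w)\|\le2|w|$. Let $P$ be the orthogonal projection onto the space $H^{\mathfrak u}$ of vectors annihilated by $\mathfrak u$. Suppose that $\eta\in H^{\mathfrak u}$, and that every $K$-type $\mu$ occurring in $\eta$ has $\ip\mu\alpha\ge D>0$ for all $\alpha\in\Delta\setminus S$. Then
\[
\|(I-P)X(w)\eta\|^2\le C|w|^2\|\eta\|^2/D.
\]
\end{lemma}
\begin{proof}
We may assume that $D$ is large. The operator $\Omega=\sum_{E_\alpha\in\mathfrak u}E_\alpha^*E_\alpha$ has kernel $H^{\mathfrak u}$. It commutes with $L$, because $\mathfrak u$ is $L$-invariant, and it preserves $K$-types. The same is then true of $P$. Since $E_\alpha X(w)\eta=X(E_\alpha w)\eta$ for $E_\alpha\in\mathfrak u$,
\begin{equation}\label{eq:energy}
\ip{\Omega X(w)\eta}{X(w)\eta}\le C|w|^2\|\eta\|^2.
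\end{equation}

On vectors of weight $\gamma$, the Casimir operator equals $\ip\gamma{\gamma+2\delta}+2\sum_{\alpha>0}E_\alpha^*E_\alpha$. On $K$-type $\mu'$ it equals $\ip{\mu'}{\mu'+2\delta}$. Compare the two on highest weight vectors for $L$. It follows that on the vectors of $K$-type $\mu'$ and $L$-type $\gamma$, the operator $\Omega$ is the scalar
\[
\ip{\mu'+\delta}{\mu'-\gamma}-\tfrac12|\mu'-\gamma|^2.
\]

Consider a pair $(\mu',\gamma)$ that occurs in $X(w)\eta$. By (F1) and (F2), both $\mu'$ and $\gamma$ lie within distance $C$ of the same $K$-type $\mu$ of $\eta$. The difference $\mu'-\gamma$ is a nonnegative integer combination of simple roots. If it involves only roots of $S$, then $\mathfrak u$ annihilates this component, since all weights in $K$-type $\mu'$ lie below $\mu'$. Otherwise the scalar is at least $D-C$. Thus the left side of \eqref{eq:energy} is at least $(D-C)\|(I-P)X(w)\eta\|^2$.
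\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Let $(S,\nu)$ attain the minimum in \eqref{eq:kappa}, and let $w$ span the invariant line. If $\nu=0$, then $w$ is fixed by $L$, so there is a real unit vector $y$ fixed by $L$. If $\nu\ne0$, then $\bar w$ spans an invariant line of weight $-\nu$, and we put $y=(w+\bar w)/|w+\bar w|$.

We work in the span of the matrix coefficients in $L^2(K)$. For $v\in V$ and $z\in V_\C$, let $F_v(z)$ be multiplication by the function $k\mapsto v^Tkz$. These operators commute. They are equivariant in $v$ under left translations, and in $z$ under right translations. We take weights and the projection $P$ with respect to right translations, and we abbreviate $F_v=F_v(y)$.

Let $\omega$ be a multiple of the sum of the roots in $\mathfrak u$, large enough that $\ip\omega\alpha\ge1+|\ip\nu\alpha|$ for $\alpha\in\Delta\setminus S$. Both $\omega$ and $\nu$ are orthogonal to $S$. For $|j|\le m$, let $H_j$ be the space of highest weight vectors of weight $m\omega+j\nu$. It is invariant under left translations. By the Peter--Weyl theorem and (F3), its dimension lies between $cm^{f(S)}$ and $Cm^{f(S)}$.

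If $\nu=0$, let $H=H_0$ and $\phi=I$. If $\nu\ne0$, let $H=\bigoplus_{|j|\le m}H_j$, and let $\phi$ act on $H_j$ as the scalar $1-|j|/m$. In both cases $\dim H$ has order $m^\kappa$. Let $\rho$ be left translation, let $Y(v)$ be the compression of $F_v$ to $H$, and put
\[
X(v)=\phi\,Y(v)\,\phi.
\]
This is a linear model with $\|X\|\le1$.

The operator $F_v(w)$ commutes with $E_\alpha$ for $\alpha\in S$ and adds $\nu$ to weights. Hence $PF_v(w)$ maps highest weight vectors to highest weight vectors. The same holds for $\bar w$, with $-\nu$ in place of $\nu$. It follows that $Y(v)=PF_v$ on the range of $\phi$, and that $Y(v)$ is block tridiagonal when $\nu\ne0$. In particular, $\|[\phi,Y(v)]\|\le2/m$ for unit $v$.

For unit $v$ and unit $\eta$ in the range of $\phi$, the vector $F_v\eta-Y(v)\eta$ is orthogonal to $H$. By Lemma~\ref{lem:leak}, its squared norm is at most $C/m$. Therefore, for unit $v,v'$ and unit $\eta,\eta'\in H$,
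\[
\ip{X(v)X(v')\eta}{\eta'}=\ip{Y(v')\phi^2\eta}{Y(v)\phi^2\eta'}+\Oh(1/m)=\ip{F_vF_{v'}\phi^2\eta}{\phi^2\eta'}+\Oh(1/m).
\]
The main term is symmetric in $v,v'$, so $\com(X)\le C/m$.

For an orthonormal basis $(e_a)$ of $V$ we have $\sum_aF_{e_a}^2=I$, and so $\sum_aX(e_a)^2=\phi^4+\Oh(1/m)$. For large $m$, this operator has trace at least $c\dim H$. Finally, $\tr X(v)^2$ is an invariant quadratic form on an irreducible space, so it is a multiple of $|v|^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
We may assume that $\varepsilon$ is small. Extend $X$ complex linearly, so that $X(w)^*=X(\bar w)$ and $\|X(w)\|\le2|w|$. A small number $\vartheta\in(0,1)$, depending only on $\Gc$, is chosen in Step~4. Until then, no constant depends on it.

\emph{Step 1: the set $S$.} The operator $\sum_aX(e_a)^2$ commutes with $K$ and has norm at least one. Choose a unit highest weight vector $\xi$ in its top eigenspace, and let $\mu$ be its weight. Among the intervals $[\vartheta^{s+1}/\varepsilon,\vartheta^s/\varepsilon)$, $s=0,\dots,|\Delta|$, there is one that contains none of the numbers $\ip\mu\alpha$, $\alpha\in\Delta$. Call it $[\vartheta D,D)$. Then $\vartheta^{|\Delta|}/\varepsilon\le D\le1/\varepsilon$, and for some $S\subset\Delta$,
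\[
\ip\mu\alpha<\vartheta D\quad(\alpha\in S),\qquad\ip\mu\alpha\ge D\quad(\alpha\in\Delta\setminus S).
\]
Let $U\subset H^{\mathfrak u}$ be the representation of $L$ generated by $\xi$. If $\gamma$ is a weight of $U$, then $\mu-\gamma$ lies in the span of $S$ and $|\gamma|\le|\mu|$. The projection of $\mu$ onto this span has length at most $C\vartheta D$, and hence so does the projection of $\gamma$. Thus
\begin{equation}\label{eq:diam}
|\mu-\gamma|\le C\vartheta D.
\end{equation}

\emph{Step 2: an admissible pair.} The space $V_\C$ has a basis, depending only on $S$, that consists of $L$-translates of unit highest weight vectors for $L$. Since $\sum_a\|X(e_a)\xi\|^2\ge1$, some element $lw$ of this basis has $\|X(lw)\xi\|\ge c_1$. By equivariance, the restriction of $X(w)$ to $U$ has norm at least $c_1$. As $X(w)$ sends distinct weight spaces to orthogonal spaces, there is a unit weight vector $\eta\in U$ with
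\[
\|X(w)\eta\|\ge c_1.
\]
Let $\gamma$ be the weight of $\eta$, let $\nu$ be the weight of $w$, and put $S'=\{\alpha\in S:\ip\nu\alpha=0\}$. For $\alpha\in S'$, both $E_\alpha$ and $E_{-\alpha}$ annihilate $w$. So $(S',\nu)$ is admissible. For $\alpha\in S\setminus S'$ we have $\ip\nu\alpha\ge c$.

If $\nu=0$, then $S'=S$, and (F3) gives $\dim H\ge cD^{f(S)}\ge cD^\kappa$. Assume from now on that $\nu\ne0$.

\emph{Step 3: a long ladder.} Put $T=PX(w)P$, $\eta_j=T^j\eta$ and $J=\lfloor c_2D\rfloor$. By (F2), each application of $T$ moves $K$-types by a bounded amount. So for small $c_2$, all types reached in at most $J$ steps have inner product at least $D/2$ with every $\alpha\in\Delta\setminus S$. Lemma~\ref{lem:leak} then applies to $\eta_0,\dots,\eta_J$. Since $\|[X(w),X(w)^*]\|\le\varepsilon\le1/D$, we get
\[
\|T^*\eta_j\|^2\le\|X(w)^*\eta_j\|^2\le\|X(w)\eta_j\|^2+\varepsilon\|\eta_j\|^2\le\|\eta_{j+1}\|^2+\frac CD\|\eta_j\|^2.
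\]
As long as $\eta_j\ne0$, let $r_j=\|\eta_{j+1}\|^2/\|\eta_j\|^2$. For $j\ge1$,
\[
\|\eta_j\|^4=|\ip{T^*\eta_j}{\eta_{j-1}}|^2\le(r_j+C/D)\|\eta_j\|^2\|\eta_{j-1}\|^2,
\]
which says that $r_j\ge r_{j-1}-C/D$. Lemma~\ref{lem:leak} also gives $r_0\ge c_1^2-C/D$. After decreasing $c_2$, induction shows that $r_j\ge c_1^2/2$ for all $j<J$. Hence $T^J\eta\ne0$.

\emph{Step 4: counting types.} Let $\Pi_{\mu'}$ be the projection onto $K$-type $\mu'$. Inserting these projections in $T^J\eta$, we find types $\mu_0=\mu,\mu_1,\dots,\mu_J$ such that all the vectors
\[
\zeta_j=\Pi_{\mu_j}T\cdots\Pi_{\mu_1}T\eta,\qquad 0\le j\le J,
\]
are nonzero. The vector $\zeta_j$ has weight $\gamma+j\nu$. It lies in $H^{\mathfrak u}$, so by (F1) it has $L$-type $\mu_j$. Thus $\mu_j-(\gamma+j\nu)$ is a nonnegative combination of $S$.

By (F2) for $L$, each difference $\mu_j-\mu_{j-1}$ is a weight of the representation of $L$ generated by $w$, whose highest weight is $\nu$. Thus $(\mu+j\nu)-\mu_j$ is also a nonnegative combination of $S$. The two combinations add up to $\mu-\gamma$, and $S$ is linearly independent. So \eqref{eq:diam} gives
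\[
|\mu_j-\mu-j\nu|\le C\vartheta D.
\]

Now fix $\vartheta$ sufficiently small compared with $c_2$, and then take $\varepsilon$ so small that $D$ is large. For $J/2\le j\le J$ we obtain $\ip{\mu_j}\alpha\ge cD$ for all $\alpha\in S\setminus S'$. The same holds for $\alpha\in\Delta\setminus S$ by Step~3. By (F3), each of these types contributes at least $cD^{f(S')}$ to $\dim H$. Moreover, $|\mu_J-\mu_{\lceil J/2\rceil}|\ge cD$, while consecutive types are a bounded distance apart. So at least $cD$ of them are distinct, and
\[
\dim H\ge cD^{f(S')+1}\ge cD^\kappa.
\]
In both cases the claim follows from $D\ge\vartheta^{|\Delta|}/\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\begin{proof}
Let $s=s_0/\lambda$, where $s_0$ is a small constant, and assume that $\varepsilon\le s^2$. All implied constants below depend only on $\dim V$.

The defect bound at the identity gives $\|\Psi(1,0)-I\|\le\varepsilon<s$. By \eqref{eq:resolve}, $\|\Psi(1,v)-I\|\ge s$ when $|v|=1$. By continuity there is $r\in(0,1]$ such that $\psi(v)=\Psi(1,rv)$ and $Y(v)=\psi(v)-I$ satisfy
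\[
\max_{|v|\le1}\|Y(v)\|=s.
\]
Theorem~\ref{thm:GKR} gives a representation $\rho$ within $C_0\varepsilon$ of $\Psi|_K$. Let $|v|,|v'|\le1$. Translations commute, $\psi$ is unitary, and $(k,0)(1,v)=(1,kv)(k,0)$. Therefore
\begin{equation}\label{eq:three}
\|[\psi(v),\psi(v')]\|=\|[\psi(v)^*,\psi(v')]\|\le2\varepsilon,\qquad\|\rho(k)\psi(v)\rho(k)^{-1}-\psi(kv)\|\le C\varepsilon.
\end{equation}
We also have
\begin{equation}\label{eq:add}
\|Y(v+v')-Y(v)-Y(v')\|\le\varepsilon+\|Y(v)Y(v')\|\le2s^2.
\end{equation}

We first show that $Y$ is nearly linear, by the doubling argument of Hyers--Ulam stability. For a unit vector $e$, put $h(t)=Y(te)-tY(e)$ and $h_*=\max_{0\le t\le1}\|h(t)\|$. For $0\le t\le1/2$, \eqref{eq:add} gives $\|h(2t)-2h(t)\|\le2s^2$ and $\|h(t)+h(1-t)\|\le2s^2$. Hence $h_*\le h_*/2+3s^2$, that is, $h_*\le6s^2$. Also $Y(-v)=-Y(v)+\Oh(s^2)$. Adding one coordinate at a time, we obtain
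\begin{equation}\label{eq:lin}
Y(v)=\sum_a\ip v{e_a}Y(e_a)+\Oh(s^2),\qquad|v|\le1.
\end{equation}

With the uniform probability measure on the unit sphere of $V$, define the Hermitian matrices
\[
X_0(v)=\dim V\int\ip vx\,\frac{\psi(x)-\psi(x)^*}{2i}\,dx.
\]
Unitarity gives $Y+Y^*=-Y^*Y$, so the fraction equals $-iY(x)+\Oh(s^2)$. The integral reproduces linear functions of $x$. So \eqref{eq:lin} gives $X_0(v)=-iY(v)+\Oh(s^2)$ for $|v|\le1$, and $\|X_0\|=s+\Oh(s^2)$. On the other hand, \eqref{eq:three} gives directly
\[
\com(X_0)\le C\varepsilon,\qquad\|\rho(k)X_0(k^{-1}v)\rho(k)^{-1}-X_0(v)\|\le C\varepsilon|v|.
\]
The average $X_1(v)=\int_K\rho(k)X_0(k^{-1}v)\rho(k)^{-1}\,dk$ is thus a linear model with $\|X_1-X_0\|\le C\varepsilon$. For small $s_0$ it has $\|X_1\|\ge s/2$ and $\com(X_1)\le C\varepsilon$. Take $X=X_1/\|X_1\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

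We compare moments with those of a scalar matrix, in the spirit of~\cite{BvH}, and we count nonbacktracking walks, as in~\cite{Sodin}. Two known facts are needed. Let $\Xi_0$ be a symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent copies of a bounded variable $\zeta$ with mean zero and variance one.
\begin{itemize}
\item For $\theta\ge0$, $\|\Xi_0/\sqrt n+\theta\mathbf 1\mathbf 1^T/n\|\to b(\theta)$ in probability \cite[Theorem~1.1]{PRS}.
\item The norm of $\Xi_0$ plus any deterministic matrix deviates from its median by more than $s$ with probability at most $4e^{-cs^2}$, where $c$ depends only on the bound for $\zeta$. This is Talagrand's inequality for convex Lipschitz functions~\cite{Talagrand}.
\end{itemize}

\begin{proof}
Let $W$ be the Hermitian matrix with zero diagonal and blocks $W_{ij}=\Psi(h_{ij})$ for $i<j$. Let $R$ be block diagonal with blocks $\Psi(g_i)$. Two applications of Lemma~\ref{lem:exp} bound the $(i,j)$ block of $M-RWR^*$ by $\varepsilon(1+|a_{ij}|)$. Hence
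\[
\E\|M-RWR^*\|^2\le n^2\varepsilon^2\,\E(1+|a_{12}|)^2=o(n).
\]
Also $\|R(\E W)R^*-nZAZ^*\|\le1$. It therefore suffices to prove the statements for $W$, with $x=n^{-1/2}\mathbf 1\otimes u$ in place of $Zu$.

For a walk on the complete graph, let $e_1$ be the number of edges used exactly once, and let $e_2$ be the number used more than once. Condition on the blocks of the latter edges and integrate the others. This shows that the expected product of the blocks along the walk has norm at most $\|A\|^{e_1}$.

\emph{Upper bounds.} Let $\zeta$ equal $2$ with probability $1/5$, and $-1/2$ otherwise. Then $\E\zeta=0$, $\E\zeta^2=1$, and $\E\zeta^j\ge1$ for all $j\ge2$. Put $\Xi=\Xi_0+\|A\|(\mathbf 1\mathbf 1^T-I)$. Its expected product along any walk is at least $\|A\|^{e_1}$. Summing over closed walks,
\[
\E\|W\|^{2\ell}\le\E\tr W^{2\ell}\le N\,\E\tr\Xi^{2\ell}\le nN\,\E\|\Xi\|^{2\ell}.
\]
In the setting of (b), the two facts give $(\E\|\Xi\|^{2\ell})^{1/(2\ell)}\le(b(\theta)+o(1))\sqrt n+C\sqrt\ell$. Choose $\log(nN)\ll\ell\ll n$. Markov's inequality then gives $\|W\|\le(b(\theta)+o(1))\sqrt n$ in probability.

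The blocks of $W-\E W$ are centered and have norm at most $1+\|A\|$, so only walks with $e_1=0$ contribute to its moments. The same comparison, with $(1+\|A\|)\Xi_0$ in place of $\Xi$, proves (a).

\emph{The spectral measure.} Put $q_0=1$, $q_1=z$, $q_2=z^2-(n-1)$, and $q_{\ell+1}=zq_\ell-(n-2)q_{\ell-1}$ for $\ell\ge2$. Since $W_{ij}W_{ji}=I$, each block of $q_\ell(W)$ is the sum of the products along the nonbacktracking walks of length $\ell$ with the given endpoints. For fixed $\ell$, the coefficients of $n^{-\ell/2}q_\ell(\sqrt n\,z)$ converge to those of $U_\ell(z/2)$, where $U_\ell$ is the Chebyshev polynomial of the second kind. We claim that
\[
s_\ell:=n^{-\ell/2}x^*q_\ell(W)x\to t^\ell\quad\text{in probability}.
\]

Each walk enters $s_\ell$ with the factor $n^{-1-\ell/2}$. The $(1+o(1))n^{\ell+1}$ self-avoiding walks contribute $t^\ell+o(1)$ to $\E s_\ell$. Any other nonbacktracking walk contains a cycle, so it has at most $e_1+e_2$ vertices, while $e_1+2e_2\le\ell$. Since $\|A\|=\Oh(n^{-1/2})$, each of the finitely many shapes of such walks contributes $\Oh(n^{e_1/2+e_2-1-\ell/2})=\Oh(1/n)$.

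Only pairs of walks that share an edge contribute to the variance. Count $e_1,e_2$ for the pair, so that $e_1+2e_2\le2\ell$. The union of the two walks is connected, so it has at most $e_1+e_2+1$ vertices, and their covariance is at most $2\|A\|^{e_1}$ in absolute value. Each shape contributes $\Oh(n^{e_1/2+e_2-1-\ell})=\Oh(1/n)$. This proves the claim.

It remains to check that $\int U_\ell(z/2)\,d\sigma_t=t^\ell$. The polynomials $U_\ell(z/2)$ are orthonormal for the semicircle law, and $\sum_\ell t^\ell U_\ell(z/2)=(1-tz+t^2)^{-1}$ for $|t|<1$. This settles the case $|t|<1$, and $|t|=1$ follows by dominated convergence. For $|t|>1$, the same expansion at $1/t$ shows that the density contributes $t^{-\ell-2}$, and the atom contributes $t^\ell-t^{-\ell-2}$.

Thus all moments of the spectral measure converge to those of the compactly supported measure $\sigma_t$, which proves (c). Finally, apply (c) to an eigenvalue of $A$ of largest modulus, along subsequences on which its sign is constant. The support of $\sigma_{\pm\theta}$ contains a point of modulus $b(\theta)$, which gives the lower bound in (b).
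\end{proof}

\end{document}
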